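# BEYOND THE EXPONENT: WHEN ENDPOINT VARIABILITY CERTIFIES POSTERIOR ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow matching posterior estimation (FMPE) can be diagnosed by retraining it and checking that its endpoints fluctuate at rate $N^{-1/2}$. Yet a wrong posterior can fluctuate at exactly this rate. In this work, we show that the size of the fluctuations carries the information that their rate lacks. We compare the variability of endpoint averages between fits, scaled by $\sqrt N$, with the spread of the fitted posterior. Suppose the two agree within $\eta$ under every law of the simulations. Then the systematic error, in Prokhorov distance, exceeds the worst error on a single repeated simulation by at most $C(\eta\log N+\sqrt{\eta\log(1/\eta)})$. The constant is universal, and nothing is assumed about the network, optimizer, solver or dimension. Both terms are attained when $\eta\ge N^{-1/2}$, and the tolerance needed for consistency is exactly $o(1/\log N)$. We also show that a smooth estimator obeying the same law with an unknown effective sample size must be a rejection sampler.

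## 1 INTRODUCTION

FMPE learns a velocity field whose flow carries base noise to posterior samples (Dax et al., 2023). Refitting on a new training set moves the endpoint reached from each base state. Anonymous (2027) proves a central limit theorem for this movement in a kernel ridge limit. That work then proposes a diagnostic: regress the log endpoint variance on $\log N$ and test the slope.

As its authors point out, the right slope does not imply an unbiased posterior. The regression also has an intercept, which the test does not use. This raises a question: *is there a correct amount of endpoint variability, and must a pipeline that shows this amount be accurate?* One expects a negative answer, since variance does not ordinarily bound bias. Adding a constant to every endpoint, for instance, changes no variance. That error is easy to expose, however, by training on copies of one simulation. The difficult errors are those that appear only on richer data, such as merged or missing modes.

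We show that such errors cannot escape a variability check. An average of $N$ posterior draws has standard deviation equal to the posterior standard deviation divided by $\sqrt N$. A pipeline can be held to this benchmark using its *own* posterior, with no ground truth. If it meets the benchmark under every simulation law, its behavior on single simulations determines its behavior everywhere.

We make three contributions. First, we bound the systematic error of an arbitrary pipeline at finite $N$ in terms of its departure from the benchmark. Second, we prove matching lower bounds, including an unavoidable factor $\log N$. Third, we characterize the smooth estimators that meet the benchmark up to an unknown scale.

## 2 PRELIMINARIES

We first describe the pipelines and the notion of error, and then discuss earlier work.

### 2.1 Flow matching posterior estimation

Fix an observation $x$ and a window of observations around it. For discrete observations the window can be $\{x\}$. The training set consists of the $N\ge2$ simulations $e_1,\dots,e_N$ whose observations fall in the window. Any other simulations are held fixed. The $e_i$ are independent with law $P$ on a Borel set $E$ of parameter–observation pairs, and $\theta(e)\in\mathbb R^d$ denotes the parameter of $e$. The target $\Pi_P$ is the law of $\theta(e)$, that is, the posterior given the window. Unconditional flow matching is a special case.

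A *pipeline* maps the training set, a random seed and a base state $z$ to an endpoint $\hat R(z)\in\mathbb R^d$. The fitted posterior $\hat Q$ is the law of $\hat R(Z)$ for $Z\sim q_0$. Thus
$$\hat Qf=\int f(\hat R(z))\,q_0(dz)$$
is an endpoint average.

### 2.2 Systematic error

The *pooled posterior* $Q_P=\mathbb E\hat Q$ is the law of an endpoint drawn from a random fit. Its distance to $\Pi_P$ is the systematic error. We use the Prokhorov metric
$$\rho(\mu,\nu)=\inf\{t>0:\ \mu(G)\le\nu(G^t)+t\ \text{ for all closed }G\},$$
where $G^t$ is the closed $t$-neighborhood of $G$. On a set of diameter at most one, $W_1\le2\rho$ (Gibbs & Su, 2002).

We write $Q_e$ for the pooled posterior obtained from $N$ copies of the simulation $e$. The *single-simulation error* is
$$a=\sup_{e\in E}\rho(Q_e,\delta_{\theta(e)}).$$
It measures the outcome of the familiar check that a model can overfit one example.

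### 2.3 Related work

**Endpoint variability.** Kadkhodaie et al. (2024) observe that models trained on disjoint data send the same noise to similar samples. The fluctuations have been described for linear denoisers (Wang et al., 2026), nonparametric rectified flows (Mena et al., 2025) and ridge-regularized FMPE (Anonymous, 2027). Each of these analyses derives the variability of a given estimator. We solve the inverse problem, over all estimators.

**Bias and variance.** Integrating the Cramér–Rao inequality along a path goes back to Hodges & Lehmann (1951), and our Lemma 2 is an instance of their method. Low (1995) and Derumigny & Schmidt-Hieber (2023) show that small variance forces large bias. White (1982) tests a parametric model by comparing two expressions for a variance. We know of no earlier sharp *upper* bound on the bias of an unrestricted distribution estimator from such a comparison. Our main new step, Lemmas 3 and 4, uses the fact that the variability is not too small.

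**Rigidity.** Geometrically, our benchmark asks $P\mapsto Q_P$ to preserve the Fisher co-metric approximately. Nagaoka (2023) studies this invariance for Markov maps, which are affine by definition. Here approximate affinity is the conclusion. Halving arguments with logarithmic loss are familiar from approximate convexity (Cholewa, 1984). Our first lower bound adapts the logarithmic twist of Kalton & Peck (1979).

## 3 ENDPOINT VARIABILITY CERTIFICATE

This section defines the benchmark and explains what it certifies.

**Between-fit variability.** Let $T$ be a bounded statistic of a fit. Redraw each training simulation independently with probability $r$, refit with a new seed, and call the result $T^{(r)}$. Define
$$D_r(T)^2=\frac N{2r}\,\mathbb E\big(T-T^{(r)}\big)^2. \tag{1}$$
Then $D_1(T)^2=N\operatorname{Var}T$. Its logarithm is the intercept of the log-variance regression for $T$ when the slope takes its predicted value. We also use $r=1/2$, which separates the additive effects of the simulations from interactions and seed noise.

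**Variability defect.** Let $\sigma_P(f)$ be the standard deviation of $f$ under $Q_P$. The *defect* of a pipeline is
$$\sup_P\ \sup_f\ \max_{r\in\{1/2,\,1\}}\big|D_r(\hat Qf)-\sigma_P(f)\big|, \tag{2}$$
where $P$ ranges over all laws on $E$ and $f$ over all bounded 1-Lipschitz functions. Both terms are computed from endpoints alone. The empirical distribution of the training parameters has defect zero.

**Interpretation of the certificate.** For $0<\eta\le1/2$, put
$$\omega_N(\eta)=\eta\log N+\sqrt{\eta\log(1/\eta)}.$$
We prove that every pipeline with defect at most $\eta$ satisfies
$$a\ \le\ \sup_P\rho(Q_P,\Pi_P)\ \le\ a+C\,\omega_N(\eta). \tag{3}$$
A substantial systematic error must therefore show up either on a single simulation or as the wrong amount of variability under some law.

## 4 THEORY

Section 4.1 derives the certificate, Section 4.2 shows that it is sharp, and Section 4.3 treats an unknown effective sample size. Appendix A lists the assumptions, and Appendix B contains the proofs. The letters $C$ and $c$ denote universal positive constants.

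### 4.1 Endpoint variability to posterior accuracy

Throughout this subsection, Assumption A.1 holds, the defect is at most $\eta\in(0,1/2]$, and $\kappa=10\eta$. For bounded Lipschitz $g$, define the influence function and its norm by
$$\psi_{P,g}(e)=N\big(\mathbb E[\hat Qg\mid e_1=e]-Q_Pg\big),\qquad L_P(g)=\|\psi_{P,g}\|_{L^2(P)}.$$
The two values of $r$ together control this norm.

**Lemma 1.** *For every $P$ and every bounded Lipschitz $g$, $\ |L_P(g)-\sigma_P(g)|\le\kappa\operatorname{Lip}(g)$.*

The upper bound on $L_P$ limits how far the posterior can move when simulations are discarded. Write $P_A=P(\cdot\mid A)$.

**Lemma 2.** *Let $0\le g\le1$, let $\varepsilon>0$ satisfy $\kappa\operatorname{Lip}(g)\le\varepsilon$, and let $P(A)>0$. Then*
$$Q_Pg\le P(A^c)+\frac\pi2\sqrt{Q_{P_A}g}+\pi\varepsilon\log\Big(1+\frac1{2\varepsilon}\Big).$$

The lower bound on $L_P$ gives a maximum principle. At a law that maximizes $Q_Pg$, the influence function vanishes, so $g$ must be nearly constant under $Q_P$. This turns a weak tail bound into a strong one.

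**Lemma 3.** *Let $S\subset E$ be finite and let $f$ be 1-Lipschitz. Suppose $Q_P(f>b)\le p<1$ for all laws $P$ on $S$. Then, for all such $P$ and all $s>0$,*
$$Q_P(f\ge b+s)\le\frac\kappa s\sqrt{\frac p{1-p}}.$$

We now alternate the two lemmas. Lemma 2 doubles the number of atoms of $P$ and weakens the tail bound. Lemma 3 restores it after a shift of order $\kappa$. About $2\log_2N$ rounds suffice, because $N$ uniform draws from $N^2$ atoms are distinct with probability at least one half. Put $b_N=400\kappa(\lceil2\log_2N\rceil+1)$.

**Lemma 4.** *Let $f$ be 1-Lipschitz, and suppose $Q_e(f>u)\le1/2$ for all $e$ in a Borel set $F\subset E$. Then every law $P$ on $F$ satisfies*
$$Q_P(f>u+b_N+t)\le(13\kappa/t)^2,\qquad t>0.$$

One more application of Lemma 2 converts this control of location into control of mass.

**Theorem 1.** *For every law $P$ on $E$,*
$$\rho\Big(Q_P,\ \int Q_e\,P(de)\Big)\le C\,\omega_N(\eta).$$

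**Corollary 1.** *The bounds (3) hold. Moreover, for every $P$ and every 1-Lipschitz $f$ with values in $[0,1]$, a single fit satisfies*
$$\big(\mathbb E(\hat Qf-\Pi_Pf)^2\big)^{1/2}\le2a+C\,\omega_N(\eta)+N^{-1/2}.$$

### 4.2 Sharpness of the certificate

Neither term of $\omega_N$ can be improved, even in one dimension.

**Theorem 2.** *Let $d=1$ and $N\ge2$.*

*(i) For every $\eta>0$, there is a pipeline on $E=[0,1]$ with $a=0$ and defect at most $\eta$ such that, for every atomless $P$, the law $Q_P$ is $\Pi_P$ translated by $\frac14\eta\log N$.*

*(ii) For $N^{-1/2}\le\eta\le1/2$, there are a set $E$ and a pipeline with $a=0$ and defect at most $\eta$ such that*
$$\sup_P\rho(Q_P,\Pi_P)\ge c\min\{1,\omega_N(\eta)\}.$$

Theorems 1 and 2 locate the threshold. A sequence of tolerances $\eta_N$ forces the worst-case systematic error to vanish, for all pipelines with $a\to0$, **if and only if $\eta_N\log N\to0$**.

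### 4.3 Unknown effective sample size

So far the window was prescribed. An amortized estimator chooses its own weights, so one might ask only that its variability be *proportional* to its posterior spread. The next result shows that this requirement produces a window.

Here $E$ is the whole simulation space, and we work in the large-sample limit. Let $Q_P^\infty$ be the limiting posterior, and let $\xi_P(e,A)$ be the influence function of $Q_P^\infty(A)$. Assumption A.2 specifies a convex class $\mathcal P$ of laws, the class $\mathcal P^+$ of their point contaminations, and the required smoothness.

**Theorem 3.** *Let Assumption A.2 hold. Suppose that for every $P\in\mathcal P^+$ there is $v_P>0$ with*
$$\int\xi_P(e,A)^2\,P(de)=v_P\,Q_P^\infty(A)\big(1-Q_P^\infty(A)\big)\quad\text{for all Borel }A. \tag{4}$$
*Then there are a Borel set $B\subset E$ and a measurable map $\tau:B\to\mathbb R^d$ such that, for every $P\in\mathcal P$,*
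$$Q_P^\infty=P\big(\tau(e)\in\cdot\mid e\in B\big),\qquad v_P=1/P(B).$$

The estimator is thus rejection sampling followed by a fixed relabeling, and the intercept identifies the acceptance probability. Conversely, such a sampler has $\xi_P(e,\cdot)=\mathbf 1_B(e)(\delta_{\tau(e)}-Q_P^\infty)/P(B)$, which satisfies (4).

## 5 EXAMPLES

We illustrate the certificate on three pipelines that can be analyzed exactly.

### 5.1 Comparison of the slope test and the certificate

Let $d=1$, take a standard Gaussian base, and fit a velocity field that is affine in the state at each time. The endpoint is $\hat R(z)=\hat\mu+\hat\sigma z$, built from the sample mean and standard deviation. In particular $a=0$.

Let the true posterior be uniform on $\{-1,1\}$. Then $\hat\sigma^2=1-\hat\mu^2$ and $N\operatorname{Var}\hat R(z)\to1$. The exponent is $1/2$ at every probe, although the two modes have been merged.

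The defect detects this failure. For $f=\cos$ we have $\hat Qf=e^{-1/2}+O(\hat\mu^2)$, so $D_1(\hat Qf)\to0$. In contrast, $\sigma_P(f)\to(1-e^{-1})/\sqrt2\approx0.45$.

### 5.2 A flexible flow

The closed-form flow with terminal noise level $h$ returns $\hat Q=N^{-1}\sum_i\mathcal N(\theta(e_i),h^2I)$ (Kunkel & Trabs, 2025). Here $\hat Qf$ is a sample mean. The Gaussian Poincaré inequality gives, for 1-Lipschitz $f$,
$$0\le\sigma_P(f)^2-D_r(\hat Qf)^2=\mathbb E\operatorname{Var}\big(f(\theta(e)+hZ)\mid e\big)\le h^2.$$
The defect is therefore at most $h$ in every dimension.

### 5.3 A restricted range of simulators

The supremum over $P$ in (2) cannot be confined to a neighborhood of the truth. Let $E=\{0,1\}$, and assign mass $\phi(\hat p)$ to $1$, where $\hat p$ is its training frequency. Take a smooth $\phi:[0,1]\to[0,1]$ that fixes $0$ and $1$ and equals $\sin^2(\arcsin\sqrt p+\pi/12)$ on $[1/4,3/4]$.

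On this interval $p(1-p)\phi'^2=\phi(1-\phi)$. By Taylor expansion, the defect restricted to these laws is $O(N^{-1/2})$. Yet $a=0$, and the systematic error at $p=1/2$ tends to $1/4$.

## 6 CONCLUSION

The amount of endpoint variability determines the pooled posterior of a pipeline from its behavior on single simulations. We have found the sharp order of the error in this statement for $\eta\ge N^{-1/2}$. Since the pipeline is arbitrary, the result covers deep finite networks, stochastic training and inexact solvers.

The certificate has three limitations. The defect is a supremum over laws, so finitely many retrainings can reveal a large defect but cannot establish a small one. For continuous observations, the certified target is the posterior given a window. Finally, the square-root term is shown to be sharp for $\rho$, and we do not know whether it is needed for $W_1$.

## A ASSUMPTIONS

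**Assumption A.1** (Pipeline). The endpoint is a jointly measurable function of the training set, the seed and the base state. The seed is independent of the training set. The conditional law of the fit does not depend on the order of the simulations.

The last condition holds whenever the pipeline shuffles its input.

**Assumption A.2** (Smooth limit, used only in Theorem 3). The class $\mathcal P$ of laws on $E$ is convex. For some $t_0\in(0,1)$, let
$$\mathcal P^+=\{(1-t)P+t\delta_e:\ P\in\mathcal P,\ e\in E,\ 0\le t\le t_0\}.$$
Each $P\in\mathcal P^+$ is assigned a probability measure $Q_P^\infty$ and a kernel $\xi_P$ of signed measures. For some $K<\infty$, all $P,P'\in\mathcal P^+$ and all $e$, the following bounds hold in total variation:
$$\|\xi_P(e,\cdot)\|\le K,\qquad\|Q_P^\infty-Q_{P'}^\infty\|+\|\xi_P(e,\cdot)-\xi_{P'}(e,\cdot)\|\le K\|P-P'\|.$$
For $P\in\mathcal P$, the measure $Q_P^\infty$ is atomless, and $\xi_P(e,A)$ is the right derivative of $Q^\infty_{(1-t)P+t\delta_e}(A)$ at $t=0$.

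## B PROOFS

### B.1 Two identities

For a bounded statistic $T$, let $w_k$ be the total variance of the order-$k$ terms in the Hoeffding decomposition of $\mathbb E[T\mid e_1,\dots,e_N]$. Let $w_*=\mathbb E\operatorname{Var}(T\mid e_1,\dots,e_N)$. The terms of the decomposition are orthogonal, and each is centered in each of its arguments. Hence $\operatorname{Cov}(T,T^{(r)})=\sum_{k\ge1}(1-r)^kw_k$, and
$$D_r(T)^2=\frac Nr\Big(w_*+\sum_{k\ge1}\big(1-(1-r)^k\big)w_k\Big). \tag{5}$$
In particular, $D_1\le D_{1/2}\le\sqrt2D_1$. For a sample mean, $D_r$ is the standard deviation of one summand. By (1), each $D_r$ is a seminorm.

Next, let $P_t$ be a mixture of finitely many fixed laws with smooth positive weights, and let $h_t$ be its score. Differentiating the product law and using symmetry gives
$$\frac d{dt}Q_{P_t}g=\mathbb E\Big[\hat Qg\sum_ih_t(e_i)\Big]=\int\psi_{P_t,g}\,h_t\,dP_t. \tag{6}$$

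For 1-Lipschitz $f$, the *ramp on $[b,b+s]$* is the function $\min\{1,(f-b)_+/s\}$. It takes values in $[0,1]$ and is $(1/s)$-Lipschitz.

### B.2 Proof of Lemma 1

By scaling, assume $\operatorname{Lip}(g)\le1$. Take $T=\hat Qg$ and write $L=L_P(g)$. By symmetry, $L^2=Nw_1$.

In (5) with $r=1/2$, the coefficient of $Nw_1$ is $1$, and the coefficients of $Nw_*$ and of $Nw_k$ for $k\ge2$ are at least $3/2$. With $r=1$, all of them equal $1$. The defect bound gives $D_{1/2}-D_1\le2\eta$. Therefore
$$0\le D_1^2-L^2\le2(D_{1/2}^2-D_1^2)\le8\eta(D_1+\eta).$$
If $D_1>9\eta$, dividing by $D_1+L$ gives $D_1-L\le9\eta$. If $D_1\le9\eta$, the same inequality is trivial. Since $|D_1-\sigma_P(g)|\le\eta$, the lemma follows. □

### B.3 Proof of Lemma 2

The claim is immediate if $P(A)=1$. Otherwise set
$$P_t=\cos^2t\,P_A+\sin^2t\,P_{A^c},\qquad0\le t\le t_1=\arcsin\sqrt{P(A^c)}.$$
This path runs from $P_A$ to $P$. For $t>0$, its score is $-2\tan t$ on $A$ and $2\cot t$ on $A^c$, so the score has norm $2$ in $L^2(P_t)$.

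Put $q(t)=Q_{P_t}g$. Since $0\le g\le1$, we have $\sigma_{P_t}(g)^2\le q(1-q)$. By (6), Cauchy–Schwarz and Lemma 1,
$$|q'|\le2\big(\sqrt{q(1-q)}+\varepsilon\big).$$
It follows that $\Psi(q(t_1))\le\Psi(q(0))+t_1$, where
$$\Psi(q)=\int_0^q\frac{du}{2(\sqrt{u(1-u)}+\varepsilon)}.$$
Substitute $u=\sin^2y$ and use $\sin y\cos y\ge2y/\pi$ on $[0,\pi/4]$. This gives
$$0\le\arcsin\sqrt q-\Psi(q)\le\int_0^{\pi/2}\frac{\varepsilon\,dy}{\sin y\cos y+\varepsilon}\le\pi\varepsilon\log\Big(1+\frac1{2\varepsilon}\Big).$$
Since $\arcsin y\le\pi y/2$ on $[0,1]$, we obtain
$$\arcsin\sqrt{Q_Pg}-t_1\le\frac\pi2\sqrt{Q_{P_A}g}+\pi\varepsilon\log\Big(1+\frac1{2\varepsilon}\Big).$$
The function $\sin^2$ is increasing and 1-Lipschitz on $[0,\pi/2]$, which proves the claim. □

### B.4 Proof of Lemma 3

Let $g$ be the ramp on $[b,b+s]$. The map $P\mapsto Q_Pg$ is a polynomial on the simplex of laws on $S$. It attains its maximum $q$ at some $P^*$.

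Let $\psi=\psi_{P^*,g}$. For small $|t|$, the measure $(1+t\psi)P^*$ lies in the simplex, even if $P^*$ is on its boundary. By (6), the derivative of $Q_Pg$ along this path at $t=0$ is $L_{P^*}(g)^2$, which must therefore vanish. Lemma 1 gives $\sigma_{P^*}(g)\le\kappa/s$.

The ramp vanishes outside $\{f>b\}$, so Cauchy–Schwarz yields
$$q^2\le p\,Q_{P^*}(g^2)\le p\,(q^2+\kappa^2/s^2).$$
Solve for $q$, and note that $Q_P(f\ge b+s)\le Q_Pg\le q$ for every law $P$ on $S$. □

### B.5 Proof of Lemma 4

Let $\mathcal S_j$ be the set of laws supported on at most $2^j$ points of $F$. It is a union of simplices, so Lemma 3 applies to tail bounds that hold throughout $\mathcal S_j$. Put $u_j=u+400\kappa(j+1)$.

*Step 1: doubling the support.* We show by induction that
$$Q_P(f>u_j)\le1/100\qquad\text{for all }P\in\mathcal S_j. \tag{7}$$
For $j=0$, apply Lemma 3 with $p=1/2$ and $s=400\kappa$.

Suppose (7) holds, and take $P\in\mathcal S_{j+1}$. Let $A$ consist of its $2^j$ heaviest atoms, or all of them if there are fewer. Then $P(A^c)\le1/2$ and $P_A\in\mathcal S_j$. Apply Lemma 2 to the ramp on $[u_j,u_j+200\kappa]$, with $\varepsilon=1/200$:
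$$Q_P(f>u_j+200\kappa)\le\frac12+\frac\pi{20}+\frac{\pi\log101}{200}<\frac45.$$
This holds throughout $\mathcal S_{j+1}$. Lemma 3 with $p=4/5$ and $s=200\kappa$ now gives (7) for $j+1$.

*Step 2: a quadratic tail.* Let $k=\lceil2\log_2N\rceil$, so that $u_k=u+b_N$. Put
$$p_i=4^{-i}/100,\qquad t_i=45\kappa(2^i-1).$$
We claim that $Q_P(f>u_k+t_i)\le p_i$ throughout $\mathcal S_k$. The case $i=0$ is (7). For the inductive step, apply Lemma 3 with $s=45\kappa2^i$. Since $\sqrt{p_i/(1-p_i)}\le2^{-i}/9$, the resulting bound is at most $4^{-i}/405\le p_{i+1}$.

Given $t>0$, choose $i$ with $t_i\le t<t_{i+1}$. Then $2^{-i}\le90\kappa/t$, and so
$$Q_P(f>u_k+t)\le81\kappa^2/t^2\qquad\text{for all }P\in\mathcal S_k. \tag{8}$$

*Step 3: arbitrary laws.* Let $P$ be any law on $F$. Let $P_M$ be the empirical law of $M=2^k\ge N^2$ independent draws from $P$. A training set from $P_M$ is obtained by choosing $N$ independent uniform indices in $\{1,\dots,M\}$. They are distinct with probability at least $1-N^2/(2M)\ge1/2$. Conditionally on this event, the training set has law $P^{\otimes N}$.

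Hence $Q_P\le2\,\mathbb EQ_{P_M}$ as measures. Since $P_M\in\mathcal S_k$, (8) gives the bound $162\kappa^2/t^2\le(13\kappa/t)^2$. □

### B.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $G$ be closed and nonempty, and let $f=\operatorname{dist}(\cdot,G)$. Fix $s>0$, put $\varepsilon=\kappa/s$, and define the Borel set
$$F=\{e:\ Q_e(f>s)\le1/2\}.$$
If $e\notin F$, then $Q_e(-f>-s)\le1/2$. Lemma 3, applied to $-f$ with $S=\{e\}$, gives $Q_e(G)=Q_e(-f\ge0)\le\varepsilon$. Thus
$$\int Q_e(G)\,P(de)\le P(F)+\varepsilon. \tag{9}$$

Suppose $P(F)>0$, and let $g$ be the ramp on $[b_N+2s,b_N+3s]$. Lemma 4 with $u=t=s$ gives $Q_{P_F}g\le(13\varepsilon)^2$. By Lemma 2,
$$1-Q_P(G^{b_N+3s})\le Q_Pg\le1-P(F)+21\varepsilon+\pi\varepsilon\log\Big(1+\frac1{2\varepsilon}\Big).$$
This inequality is trivial if $P(F)=0$. Combining it with (9), for all $G$, yields
$$\rho\Big(Q_P,\int Q_e\,P(de)\Big)\le b_N+3s+22\varepsilon+\pi\varepsilon\log\Big(1+\frac1{2\varepsilon}\Big).$$

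Let $\ell=\log(1/\eta)\ge\log2$ and take $s=\sqrt{\eta\ell}$. Then $\varepsilon=10\sqrt{\eta/\ell}$, and the logarithm is at most $\log(1+1/\eta)\le2\ell$. The last three terms therefore total at most $C\sqrt{\eta\ell}$, while $b_N\le C\eta\log N$. □

*Proof of Corollary 1.* Taking $P=\delta_e$ gives the lower bound in (3). Integrating the inequalities that define $\rho(Q_e,\delta_{\theta(e)})$ gives $\rho(\int Q_e\,P(de),\Pi_P)\le a$. The upper bound follows from Theorem 1 and the triangle inequality.

Pushing forward by a 1-Lipschitz map does not increase $\rho$. Hence, for $f$ as stated, $|Q_Pf-\Pi_Pf|\le2\rho(Q_P,\Pi_P)$. The standard deviation of $\hat Qf$ is at most $(1/2+\eta)/\sqrt N\le N^{-1/2}$. □

### B.7 Proof of Theorem 2

We identify each simulation with its parameter and specify the fitted law $\hat Q$. Both constructions give finitely supported laws. Such a law is the endpoint law of closed-form flow matching with that target (Gao & Li, 2024).

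*Proof of (i).* Put $\gamma=\eta/4$. Let $N_i$ be the multiplicity of $\theta_i$ in the training set, and define
$$\hat Q=\frac1N\sum_i\delta_{Y_i},\qquad Y_i=\theta_i+\gamma\log(N/N_i).$$
On $N$ identical simulations there is no shift, so $a=0$. For atomless $P$, every $N_i$ equals $1$ almost surely, and the shift is $\gamma\log N$. It remains to bound the defect under an arbitrary $P$.

Let $m(\theta)=1+(N-1)P(\{\theta\})$ and $Y_i^0=\theta_i+\gamma\log(N/m(\theta_i))$. Given $\theta_1$, the variable $N_1-1$ is binomial with parameters $N-1$ and $p=P(\{\theta_1\})$. Therefore
$$\mathbb E\Big[\frac{N_1}{m(\theta_1)}\,\Big|\,\theta_1\Big]=1,\qquad\mathbb E\Big[\frac{m(\theta_1)}{N_1}\,\Big|\,\theta_1\Big]\le(1+Np)\min\Big\{1,\frac1{Np}\Big\}\le2.$$
Since $(\log y)^2\le y+y^{-1}-2$, it follows that $\|Y_1-Y_1^0\|_{L^2}\le\gamma$.

For bounded 1-Lipschitz $f$, write $\hat Qf=T^0+\Delta$, where
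$$T^0=\frac1N\sum_if(Y_i^0),\qquad\Delta=\frac1N\sum_i\big(f(Y_i)-f(Y_i^0)\big).$$
Now $D_r(T^0)$ is the standard deviation of $f(Y_1^0)$, and $\sigma_P(f)$ is that of $f(Y_1)$. They differ by at most $\gamma$.

Define $\Delta_{-i}$ by deleting the $i$th summand of $\Delta$ and computing the remaining multiplicities without $\theta_i$, keeping $N$ fixed. This variable does not depend on $\theta_i$. Only the $N_i-1$ summands tied with $\theta_i$ change, so
$$N|\Delta-\Delta_{-i}|\le|Y_i-Y_i^0|+\gamma(N_i-1)\log\frac{N_i}{N_i-1}\le|Y_i-Y_i^0|+\gamma,$$
where the logarithmic term is absent if $N_i=1$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}\Delta\le\sum_i\mathbb E(\Delta-\Delta_{-i})^2$. Hence $D_1(\Delta)\le2\gamma$, and $D_{1/2}(\Delta)\le2\sqrt2\gamma$. The defect is at most $(1+2\sqrt2)\gamma\le\eta$. □

*Proof of (ii).* In part (i), take $P$ uniform on $[0,\min\{1,\frac12\gamma\log N\}]$. The supports of $Q_P$ and $\Pi_P$ are then at distance at least $\frac12\gamma\log N$, so
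$$\rho(Q_P,\Pi_P)\ge\min\{1,\tfrac18\eta\log N\}.$$
This accounts for the first term of $\omega_N$. It also proves (ii) when $\eta$ is bounded below by a universal constant. It remains to attain the second term for sufficiently small $\eta$.

*Step 1: the pipeline.* Let $E=\{0,s\}$, let $\varepsilon\le1/4$, and suppose $N\ge\varepsilon^{-3}$. For $p\in[0,1]$, put
$$v=p(1-p),\qquad H=\operatorname{arsinh}\sqrt{v/\varepsilon},\qquad\phi(p)=p+\varepsilon\sqrt v\,H.$$
We have $0\le\phi(p)-p\le\sqrt\varepsilon\,v$. Hence $\phi$ maps $[0,1]$ to itself, fixes $0$ and $1$, and satisfies $\phi(1-\phi)\ge v/2$. The pipeline assigns mass $\phi(\hat p)$ to $s$ and the rest to $0$, where $\hat p$ is the training frequency of $s$. Thus $a=0$.

*Step 2: the linear part.* With $w=\tanh H\le\min\{1,H\}$, differentiation gives
$$\sqrt v\,\phi'=\sqrt v+\tfrac12\varepsilon(1-2p)(H+w).$$
Consequently,
$$v\phi'^2-\phi(1-\phi)=\varepsilon(1-2p)\sqrt v\,w+\varepsilon^2\Big[\tfrac14(1-2p)^2(H+w)^2+vH^2\Big].$$
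Since $H^2\le2\sinh H=2\sqrt{v/\varepsilon}$, the right side has absolute value at most $\varepsilon\sqrt v+2\varepsilon^2H^2\le3\varepsilon\sqrt v$. Together with $\phi(1-\phi)\ge v/2$, this gives
$$\big|\sqrt v\,|\phi'|-\sqrt{\phi(1-\phi)}\big|\le5\varepsilon. \tag{10}$$

*Step 3: the remainder.* Write $\phi(p)=p+\varepsilon^{3/2}J(v/\varepsilon)$, where $J(y)=\sqrt y\operatorname{arsinh}\sqrt y$. The function $J$ is analytic at $0$ and has bounded first and second derivatives on $[0,\infty)$. Hence $|\phi''|\le C\varepsilon^{-1/2}$.

Let $p=P(\{s\})$ and $\Delta=\phi(\hat p)-\phi(p)-\phi'(p)(\hat p-p)$. Since $\mathbb E(\hat p-p)^4\le C/N^2$, we have $\|\Delta\|_{L^2}\le C\varepsilon^{-1/2}/N$. Using $N\ge\varepsilon^{-3}$, we obtain
$$D_r(\Delta)\le\sqrt{2N}\,\|\Delta\|_{L^2}\le C\varepsilon,\qquad|Q_P(\{s\})-\phi(p)|\le C\varepsilon^{5/2}.$$
The second bound shows that the standard deviation of $\mathbf 1_{\{s\}}$ under $Q_P$ is within $C\varepsilon^{5/4}$ of $\sqrt{\phi(1-\phi)}$.

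On $E$, every 1-Lipschitz function is a constant plus $\beta\mathbf 1_{\{s\}}$ with $|\beta|\le s$. By (10), the defect is therefore at most $C_1s\varepsilon$ for a universal constant $C_1$.

*Step 4: the error.* Take $p=1/2$ and use $\operatorname{arsinh}y\ge\log(2y)$. For small $\varepsilon$,
$$Q_P(\{s\})-\tfrac12\ge\tfrac14\varepsilon\log(1/\varepsilon)-C\varepsilon^{5/2}\ge\tfrac15\varepsilon\log(1/\varepsilon).$$
Thus $\rho(Q_P,\Pi_P)\ge\min\{s,\frac15\varepsilon\log(1/\varepsilon)\}$.

Finally, let $\ell=\log(1/\eta)$, $\varepsilon=\sqrt{\eta/\ell}$ and $s=\sqrt{\eta\ell}/C_1$. For small $\eta$, we have $\varepsilon^{-3}\le\eta^{-2}\le N$ and $\log(1/\varepsilon)\ge\ell/2$. The defect is at most $\eta$, and the error is at least $c\sqrt{\eta\ell}$. The construction with the larger error proves (ii). □

### B.8 Proof of Theorem 3

*Step 1: continuity of the scale.* Let $P\in\mathcal P$. Since $Q_P^\infty$ is atomless, some set $A$ has $Q_P^\infty(A)=1/2$. Solve (4) for the scale using this set. Assumption A.2 then shows that $v_{P'}\to v_P$ as $P'\to P$ in total variation within $\mathcal P^+$.

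*Step 2: atoms of the influence function.* Let $A$ be finite. Then $Q_P^\infty(A)=0$, so (4) gives $\xi_P(\cdot,A)=0$ almost everywhere under $P$. Fix any $e\in E$ and apply (4) to $(1-t)P+t\delta_e$.

By the Lipschitz bound on $\xi$, the left side is $t\,\xi_P(e,A)^2+O(t^2)$. By Step 1, the right side is $t\,v_P\,\xi_P(e,A)+o(t)$. Hence
$$\xi_P(e,A)\in\{0,v_P\}.$$
Applying this to singletons and pairs shows that $\xi_P(e,\cdot)$ has at most one atom, and that any atom has mass $v_P$.

For fixed $e$ and $y$, the function $P\mapsto\xi_P(e,\{y\})/v_P$ is continuous on the convex set $\mathcal P$ and takes values in $\{0,1\}$. It is therefore constant. Let $B$ be the set of $e$ for which there is an atom, and let $\tau(e)$ be its location. Neither depends on $P$.

*Step 3: recovering the posterior.* Let $\mathcal D_j$ be the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-j}$. For a Borel set $A$, the sets $\bigcup_{I\in\mathcal D_j}(A\cap I)\times(A\cap I)$ decrease to the diagonal of $A\times A$. Thus every finite signed measure $\nu$ satisfies
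$$\sum_{I\in\mathcal D_j}\nu(A\cap I)^2\longrightarrow\sum_{y\in A}\nu(\{y\})^2,$$
and the sums are bounded by $\|\nu\|^2$.

For $\nu=\xi_P(e,\cdot)$, the limit is $v_P^2\mathbf 1\{e\in B,\ \tau(e)\in A\}$. This shows that $B$ and $\tau$ are measurable. For $\nu=Q_P^\infty$, the limit is zero. Sum (4) over the sets $A\cap I$ and apply dominated convergence:
$$v_P^2\,P\big(e\in B,\ \tau(e)\in A\big)=v_P\,Q_P^\infty(A).$$
Taking $A=\mathbb R^d$ gives $v_P=1/P(B)$, and the formula for $Q_P^\infty$ follows. □
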